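# The Price of Rotations: Sharp Clustering Error of the Best Relationally Distilled Student

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational knowledge distillation (RKD) determines the logits of a student only up to a rotation. The clustering guarantee of Dong, Miller, Lei and Ward (2023) relies on supervision or regularization to supply a good one. We determine how good the best rotation is. Let $\alpha$ be the inter-class weight of the teacher's graph, and suppose that its Laplacian eigenvalues satisfy $\lambda_K\le\theta\lambda_{K+1}$ with $0<\theta<1$. For every fixed number of classes $K\ge7$, the worst-case clustering error of the best RKD minimizer is

$$
\Big(\frac{\alpha}{\lambda_{K+1}}\Big)^{\frac{\sqrt{1-\theta}}{1+\sqrt{1-\theta}}+o(1)}\qquad\text{as }\alpha/\lambda_{K+1}\to0 .
$$

The exponent is always below $1/2$, and it vanishes as the eigengap closes. Hence the linear rate $\alpha/\lambda_{K+1}$ cannot be made unconditional, even with unlimited labels. We also find the exact exponent of the trade-off between clustering error and excess RKD loss. The lower bound comes from a teacher with rare classes. The upper bound comes from a decay estimate for the spectral projector across a sparse cut, which needs no assumption on class sizes.

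## 1 Introduction

Relational knowledge distillation trains a student to reproduce the similarities that a teacher assigns to pairs of samples [Park et al., 2019]. Dong et al. [2023] interpret it as spectral clustering. With $K$ classes, the student's $K$ logits span the bottom eigenspace of a graph Laplacian, and a sample is assigned to its largest logit. Their Theorem 4.1 states a clustering error bound proportional to $\eta=\alpha/\lambda_{K+1}$, conditional on boundedness and margin properties of the learned student.

Some condition is needed, because rotating the logits preserves the RKD loss but changes the predictions. Dong et al. exhibit a bad rotation in a binary problem, and argue that weak supervision or consistency regularization generally removes the difficulty (their Remark 4.1 and Example C.1). Accordingly, their semi-supervised learner uses labels to choose among RKD minimizers. This presupposes that a good minimizer exists, which leads to our first question:

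> *How accurately does the best RKD minimizer cluster the population?*

**(Every rotation can be polynomially suboptimal.)** We construct teachers for which every minimizer has clustering error at least $\eta^{s/(1+s)+o(1)}$, where $s=\sqrt{1-\theta}$ and $\theta$ bounds $\lambda_K/\lambda_{K+1}$ (Theorem 4.1). For example, $\theta=3/4$ gives the exponent $1/3$. A linear head on the same logits has error at most $2\eta$, so the loss comes entirely from reading predictions directly off the distilled layer.

**(The exponent is exact.)** For every teacher with this eigengap, some minimizer has clustering error at most $\eta^{s/(1+s)-o(1)}$ (Theorem 5.2). We assume no margin and no class balance, and the eigenspace need not be close to the span of the class indicators.

In practice RKD is one term in a larger objective, so the student need not minimize it exactly. This suggests a second question:

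> *How much fidelity to the teacher must a student give up in order to cluster better?*

**(Accuracy and fidelity trade off polynomially.)** Allowing excess RKD loss $\Delta$ changes the best worst-case error to $\min\{\eta^{s/(1+s)},\ \eta\Delta^{-1/s}\}$, up to $o(1)$ in the exponents (Corollary 5.3). In particular, recovering the linear rate can require an excess loss that stays bounded away from zero as $\eta\to0$.

## 2 Related Works

**Relational distillation and spectral representations.** Our model and error measure are those of Dong et al. [2023]. HaoChen et al. [2021] proved the linear rate for spectral features followed by a linear head, for which rotations are immaterial. Han [2026] stresses that a relational objective does not select a representative from its equivalence class. Our lower bound concerns a different obstruction, in which every representative is inaccurate.

**Rounding spectral embeddings.** Rotating eigenvectors and taking the largest coordinate is the rounding method of Yu and Shi [2003] and, with absolute values, of Damle et al. [2019]. It is motivated by the orthogonal cone structure of Schiebinger et al. [2015] and García Trillos et al. [2021], whose bounds depend on the smallest mixture weight. Boedihardjo et al. [2021] observe numerically that imbalance worsens the alignment of eigenvectors with cluster indicators. For $k$-means rounding, Peng et al. [2017] and Macgregor and Sun [2022] bound the error through the largest cluster conductance divided by $\lambda_{K+1}$, a quantity that need not vanish with $\eta$. We know of no earlier matching bounds for the best rotation.

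**Decay of eigenfunctions.** Conjugation by exponential weights goes back to Combes and Thomas [1973] and Agmon [1982]. Building a Hardy weight from two positive supersolutions is the construction of Devyver et al. [2014], developed for graphs by Keller et al. [2018]. Keller and Pogorzelski [2021] derive Agmon estimates on graphs from Hardy inequalities. We borrow these ideas, along with the classical perturbation determinant [Gohberg and Krein, 1969]. What we add is a projector estimate whose constant depends on the graph only through $K$ and $\theta$, together with a choice of weight adapted to a sparse cut.

## 3 Problem Setup

**Notations.** Let $[K]=\{1,\dots,K\}$. Functions on the population carry the $L^2(P)$ inner product, and a function is identified with the operator of multiplication by it. For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We use "rotation" for any orthogonal transformation.

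### 3.1 Teacher-induced Graph

A finite population $\mathcal X$ with $|\mathcal X|>K$ is partitioned by $y_*:\mathcal X\to[K]$ into classes $\mathcal X_k$, with indicators $1_k$. A *teacher* is a positive semidefinite matrix $(w_{xx'})$ with nonnegative entries summing to one. It determines

$$
P(x)=\sum_{x'}w_{xx'}>0,\qquad Tu(x)=\sum_{x'}\frac{w_{xx'}}{P(x)}\,u(x').
$$

The operator $L=I-T$ is unitarily equivalent to the normalized Laplacian. Let $0=\lambda_1\le\lambda_2\le\dots\le1$ be its eigenvalues, with orthonormal eigenfunctions $\phi_1\equiv1,\phi_2,\dots$. Let $\Pi$ project onto the first $K$ of them.

**Assumption 3.1 (Eigengap).** For some $\theta\in(0,1)$, we have $\lambda_{K+1}>0$ and $\lambda_K\le\theta\lambda_{K+1}$.

We write

$$
\alpha=\sum_{y_*(x)\ne y_*(x')}w_{xx'}=\sum_k\langle1_k,L1_k\rangle,\qquad \eta=\frac{\alpha}{\lambda_{K+1}},\qquad s=\sqrt{1-\theta}.
$$

Our $\alpha$ counts ordered pairs, so it is twice the quantity in Assumption 4.1 of Dong et al.

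### 3.2 Oracle Clustering Error

A student is a function $f:\mathcal X\to\mathbb R^K$, predicting $y_f(x)=\arg\max_kf(x)_k$ with any rule for ties. Define $F:\mathbb R^K\to L^2(P)$ by $Fv=f(\cdot)^\top v$. The RKD loss is

$$
R(f)=\mathbb E_{x,x'\sim P}\Big(\frac{w_{xx'}}{P(x)P(x')}-f(x)^\top f(x')\Big)^2=\|T-FF^*\|_F^2 .
$$

Let $R_*$ be its minimum over all students. Under Assumption 3.1, the Eckart–Young theorem shows that $f$ is a minimizer exactly when $FF^*=T\Pi$, that is, when

$$
f(x)=Q\big(\sqrt{1-\lambda_i}\,\phi_i(x)\big)_{i\le K}\quad\text{for an orthogonal }Q. \tag{1}
$$

In particular, minimizers satisfy $\|F\|\le1$, and $\|f(x)\|\ge1$ for every $x$.

**Definition 3.2 (Oracle clustering error).** The clustering error of $f$ is its error after each predicted cluster receives its majority label:

$$
\mu(f)=\min_{\ell:[K]\to[K]}P\big(\ell(y_f(x))\ne y_*(x)\big).
$$

The oracle clustering error at excess loss $\Delta\ge0$ is

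$$
\mu_*(\Delta)=\min\{\mu(f):R(f)\le R_*+\Delta\}.
$$

Any learner that outputs a student with excess loss at most $\Delta$ has clustering error, and hence classification error, at least $\mu_*(\Delta)$. This holds whatever labels, augmentations and architecture it uses.

Two standard arguments give linear rates in easier situations. The first is essentially that of HaoChen et al. [2021].

**Proposition 3.3 (Linear baselines, proof in Appendix A).** *Under Assumption 3.1:*

1. *Every minimizer admits a linear head with classification error at most $2\eta$.*
2. *If all classes are nonempty, then $\mu_*(0)\le5\eta\cdot\max_kP(\mathcal X_k)/\min_kP(\mathcal X_k)$.*

## 4 Relational Knowledge Distillation without a Good Rotation

In this section, we show that the linear rate fails once there is neither a linear head nor class balance. Terms involving $\Delta^{-1/\sigma}$ are read as $+\infty$ when $\Delta=0$.

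**Theorem 4.1 (Lower bound, proof in Appendix B).** *Fix $K\ge7$, $\theta\in(0,1)$ and $\sigma\in(s,1)$. There is $c=c(K,\theta,\sigma)>0$ with the following property. For every $\eta_0\in(0,c]$, some teacher with $K$ nonempty classes satisfies Assumption 3.1, $\eta\le\eta_0$, $\lambda_{K+1}\ge c$, and*

$$
\mu_*(\Delta)\ \ge\ c\,\min\Big\{\eta_0^{\sigma/(1+\sigma)},\ \eta_0\,\Delta^{-1/\sigma}\Big\}\qquad\text{for all }\Delta\in[0,c].
$$

*Moreover, every class has conductance $\langle1_k,L1_k\rangle/P(\mathcal X_k)\le\theta\lambda_{K+1}$.*

Intuitively, the teacher has two common classes and $K-2$ rare classes of probability about $\eta$. They are joined by paths along which the probability grows geometrically. The eigenfunctions that distinguish the rare classes have height about $\eta^{-1/2}$, and they leak along these paths. At a vertex of probability $m$, their height is about

$$
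\eta^{-1/2}(\eta/m)^{(1+s)/2}.
$$

The signal separating the two common classes has constant height, so the leakage dominates it until $m\approx\eta^{s/(1+s)}$. We arrange for the leakage to point in nearly every direction of a $(K-3)$-dimensional subspace, identically in both common classes. No rotation can place all these directions on decision boundaries.

**Remark 4.2 (Limits of supervision).** Suppose a regularity condition on RKD minimizers guarantees error $O(\eta)$. On these teachers, for small $\eta_0$, no minimizer satisfies that condition. Furthermore, any student with error $O(\eta_0)$ has excess loss $\Omega(1)$. Letting $\theta\to1$ shows that no positive power of $\eta$ bounds $\mu_*(0)$ uniformly in the eigengap.

**Remark 4.3 (Other rounding rules).** The proof for $\Delta=0$ is unchanged if we drop the factors $\sqrt{1-\lambda_i}$ in (1), rescale each $f(x)$ by a positive number, or select the coordinate of largest absolute value. It therefore covers the methods of Yu and Shi [2003] and Damle et al. [2019] on the normalized Laplacian, whichever rotation they compute.

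## 5 Optimal Rotations via Decoupling of Classes

We now show that no teacher is substantially worse. For a minimizer, $T\Pi$ has kernel $f(x)^\top f(x')$. The main step is to show that this kernel nearly vanishes between different classes once a small part of the population is removed.

**Theorem 5.1 (Decoupling, proof in Appendix C.2).** *Under Assumption 3.1, fix $\sigma\in(0,s)$. There is $C=C(\theta,\sigma)\geq 1$ such that, for every $\rho>0$, some $G\subseteq\mathcal X$ satisfies*

$$
P(\mathcal X\setminus G)\le\frac{C\eta}{\rho},\qquad \big\|1_{G\cap\mathcal X_k}\,T\Pi\,1_{G\cap\mathcal X_j}\big\|\le C^K\rho^{\sigma}\quad\text{for all }j\ne k.
$$

The classes thus occupy nearly orthogonal subspaces. These subspaces need not be one-dimensional, so we allocate a block of logits to each class.

**Theorem 5.2 (Upper bound, proof in Appendix C.3).** *Under Assumption 3.1, fix $\sigma\in(0,s)$. There is $C=C(\theta,\sigma)$ such that*

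$$
\mu_*(\Delta)\ \le\ C^K\min\Big\{\eta^{\sigma/(1+\sigma)},\ \eta\,\Delta^{-1/\sigma}\Big\}\qquad\text{for all }\Delta\in[0,1].
$$

Letting $\sigma$ tend to $s$ from above in Theorem 4.1, and from below in Theorem 5.2, gives the exact exponents.

**Corollary 5.3 (Sharp rates).** *Fix $K\ge7$ and $\theta\in(0,1)$. Let $\mathcal M(\eta_0,\Delta)$ be the supremum of $\mu_*(\Delta)$ over all populations, labelings and teachers satisfying Assumption 3.1 and $\eta\le\eta_0$. As $\eta_0\to0$, for every fixed $a>0$,*

$$
\mathcal M(\eta_0,0)=\eta_0^{\frac{s}{1+s}+o(1)},\qquad \mathcal M(\eta_0,\eta_0^{\,a})=\eta_0^{\max\left\{\frac{s}{1+s},\ 1-\frac as\right\}+o(1)} .
$$

An excess loss below $\eta^{s/(1+s)}$ therefore buys no polynomial improvement. Above this threshold, the optimal trade-off is $\mu\,\Delta^{1/s}=\eta^{1+o(1)}$.

## 6 Discussions, Limitations, and Future Directions

Applying RKD directly to the logits has a cost that labels cannot remove, and the ratio $\lambda_K/\lambda_{K+1}$ sets its exponent. By Proposition 3.3, one additional linear layer after the distilled layer avoids this cost.

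Several questions remain open. The lower bound needs $K\ge7$. We do not determine the factors hidden in $o(1)$, or whether the constant in the upper bound must be exponential in $K$. Our hard teachers have classes of probability comparable to $\eta$, and we do not know the sharp rate for milder imbalance. Finally, Theorem 5.2 is an existence statement: its rotation is built from the true partition, and we do not study how to learn it efficiently.

## References

- S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.
- M. Boedihardjo, S. Deng, T. Strohmer. A performance guarantee for spectral clustering. *SIAM J. Math. Data Sci.*, 2021.
- J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- A. Damle, V. Minden, L. Ying. Simple, direct and efficient multi-way spectral clustering. *Inf. Inference*, 2019. arXiv:1609.08251.
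- B. Devyver, M. Fraas, Y. Pinchover. Optimal Hardy weight for second-order elliptic operator: an answer to a problem of Agmon. *J. Funct. Anal.*, 2014.
- Y. Dong, K. Miller, Q. Lei, R. Ward. Cluster-aware semi-supervised learning: relational knowledge distillation provably learns clustering. *NeurIPS*, 2023. arXiv:2307.11030.
- N. García Trillos, F. Hoffmann, B. Hosseini. Geometric structure of graph Laplacian embeddings. *JMLR*, 2021.
- I. Gohberg, M. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* AMS, 1969.
- S. I. Han. Teacher supervision over representation equivalence classes. arXiv:2607.03572, 2026.
- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- M. Keller, Y. Pinchover, F. Pogorzelski. Optimal Hardy inequalities for Schrödinger operators on graphs. *Comm. Math. Phys.*, 2018.
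- M. Keller, F. Pogorzelski. Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737, 2021.
- P. Macgregor, H. Sun. A tighter analysis of spectral clustering, and beyond. *ICML*, 2022.
- W. Park, D. Kim, Y. Lu, M. Cho. Relational knowledge distillation. *CVPR*, 2019.
- R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.*, 2017.
- G. Schiebinger, M. J. Wainwright, B. Yu. The geometry of kernelized spectral clustering. *Ann. Statist.*, 2015.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
- S. X. Yu, J. Shi. Multiclass spectral clustering. *ICCV*, 2003.

## Appendix A: Proofs for Section 3

Put $\mathcal L=L/\lambda_{K+1}$, so that $\sum_k\langle1_k,\mathcal L1_k\rangle=\eta$. Comparing eigenvalues gives

$$
0\preceq I-T\Pi\preceq I,\qquad I-\Pi\preceq I-T\Pi\preceq\mathcal L. \tag{2}
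$$

*Proof of Proposition 3.3.* For the first claim, the scores $T\Pi1_k(x)=f(x)^\top F^*1_k$ are linear in $f(x)$. By (2), $\sum_k\|1_k-T\Pi1_k\|^2\le\eta$. A misclassified point has squared score error at least $1/2$, so such points have probability at most $2\eta$.

For the second claim, let $p_k=P(\mathcal X_k)$ and $u(x)=e_{y_*(x)}/\sqrt{p_{y_*(x)}}$. The associated operator $U$ is an isometry, and

$$
\|T\Pi-UU^*\|_F^2\le2\operatorname{tr}\big(U^*(I-T\Pi)U\big)\le2\eta/p_{\min}.
$$

By Lemma D.1, some minimizer has $\mathbb E\|f-u\|^2\le5\eta/(2p_{\min})$. A misclassified point has $\|f(x)-u(x)\|^2\ge1/(2p_{\max})$, and Markov's inequality finishes the proof. ∎

## Appendix B: Proofs for Section 4

Throughout this appendix, the constants in $\lesssim$ and $\asymp$ depend only on $K,\theta,\sigma$.

### B.1 Construction of the Teacher

**Parameters.** Let $D=K-2$ and $H=\{b\in\mathbb R^D:\sum_ib_i=0\}$. Fix a finite $1/40$-net $\Omega$ of the unit sphere of $H$ that is closed under coordinate permutations, and let $N=|\Omega|$. Permutation invariance gives

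$$
\sum_{\omega\in\Omega}\omega=0,\qquad\sum_{\omega\in\Omega}\omega\,\omega^\top b=\frac N{D-1}\,b\quad(b\in H). \tag{3}
$$

For $r>1$, put

$$
\Lambda=\frac1{r+r^{-1}-2},\qquad z(\kappa)=\Lambda\,(r+r^{-1}-r^\kappa-r^{-\kappa}).
$$

The function $z$ decreases strictly from $1$ to $0$ on $[0,1]$. As $r\to1$, we have $z(\sigma)\to1-\sigma^2<\theta$. Fix $r$ with $z(\sigma)<\theta$, and let $\kappa\in(0,\sigma)$ solve $z(\kappa)=\theta$. Put $\varepsilon=(\sigma-\kappa)/4$, and fix $M$ so large that

$$
q:=\frac{2N\Lambda r}{DM}\le\min\Big\{\frac\theta D,\ \frac{z(1-\varepsilon)}2\Big\}.
$$

Let $n$ be a large integer. Write $\operatorname{sh}(t)=r^t-r^{-t}$, so that $\operatorname{sh}(t)/\operatorname{sh}(t')\le r^{t-t'}$ for $0\le t\le t'$ and $t'>0$. Define

$$
\psi_t=r^{-t}\,\frac{\operatorname{sh}(\kappa(n-t))}{\operatorname{sh}(\kappa n)},\qquad\gamma=\theta-q\Big(1-\frac{\psi_1}{D(D-1)}\Big)\in[0,\theta].
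$$

Then $\psi_0=1$, $\psi_n=0$, and

$$
(1-r^{-2\kappa})\,r^{-(1+\kappa)t}\le\psi_t\le r^{-(1+\kappa)t}\qquad(0\le t<n). \tag{4}
$$

**Vertices.** For $y\in\{1,2\}$, $\omega\in\Omega$, $1\le t<n$ and $i\in[D]$, we have the following vertices.

| Vertex | Mass $m$ | Class |
|---|---|---|
| path vertex $(y,\omega,t)$ | $r^{2t}$ | $y$ |
| hub $o_y$ | $r^{2n}$ | $y$ |
| rare vertex $x_i$ | $M$ | $i+2$ |

**Edges.** Identify $(y,\omega,n)$ with $o_y$ for every $\omega$. The symmetric edge weights are as follows.

| Edge | Weight $c$ |
|---|---|
| $(y,\omega,t)$ to $(y,\omega,t+1)$ | $\Lambda r^{2t+1}$ |
| $x_i$ to $(y,\omega,1)$ | $\Lambda r(1+\omega_i)/D$ |
| $x_i$ to $x_j$, for $i\ne j$ | $\gamma M/D$ |

Let $\mathcal Gu(x)=m_x^{-1}\sum_{x'}c_{xx'}(u(x)-u(x'))$. The exit rate $m_x^{-1}\sum_{x'}c_{xx'}$ equals $\Lambda(r+r^{-1})$ on paths, $N\Lambda/r$ at hubs, and $\gamma(D-1)/D+q\le\theta$ at rare vertices. Choose $\tau>0$, independent of $n$, so that $\tau$ times each exit rate is at most $1/4$.

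Let $Z=\sum_xm_x\asymp r^{2n}$, and set

$$
P=m/Z,\qquad T=I-\tau\mathcal G,\qquad w_{xx'}=P(x)T(x,x').
$$

The matrix $T$ is stochastic and reversible, and its eigenvalues lie in $[1/2,1]$ by Gershgorin's theorem. Hence $w$ is a teacher.

The inter-class edges have total $c$-weight $O(1)$, so $\alpha\lesssim r^{-2n}$. Each rare class has conductance at most $\tau\theta$. Each common class has conductance $O(r^{-2n})$, which is below $\tau\theta$ for large $n$.

### B.2 Spectrum of the Teacher

Along the path $(y,\omega)$, write $u_t=u(y,\omega,t)$ and $u_0=\sum_i\frac{1+\omega_i}Du(x_i)$. For $1\le t<n$,

$$
(\mathcal Gu)_t=\Lambda\big[r(u_t-u_{t+1})+r^{-1}(u_t-u_{t-1})\big].
$$

For $\kappa'\in(0,1]$, the recurrence $(\mathcal Gu)_t=z(\kappa')u_t$ has the solutions $r^{-t\pm\kappa't}$. It therefore holds along the path exactly when

$$
u_t=u_0\,r^{-t}\frac{\operatorname{sh}(\kappa'(n-t))}{\operatorname{sh}(\kappa'n)}+u_n\,r^{n-t}\frac{\operatorname{sh}(\kappa't)}{\operatorname{sh}(\kappa'n)}. \tag{5}
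$$

**Lemma B.1.** *For large $n$, the three smallest eigenvalues of $\mathcal G$ are at most $z(1-\varepsilon)<\theta$. The next $K-3$ equal $\theta$, and all others are at least $1$. The $\theta$-eigenspace consists of the functions*

$$
u^b(x_i)=b_i,\qquad u^b(y,\omega,t)=\psi_t\,\omega^\top b/D,\qquad u^b(o_y)=0\qquad(b\in H).
$$

*Proof.* Suppose first that $u$ vanishes at the hubs and the rare vertices, which imposes $K$ linear conditions. On each path put $v_t=r^tu_t$, so that $v_0=v_n=0$. Then

$$
\sum_tr^{2t}u_t(\mathcal Gu)_t=\Lambda\sum_t\big[(r+r^{-1})v_t^2-v_t(v_{t+1}+v_{t-1})\big]\ge\sum_tv_t^2=\sum_tr^{2t}u_t^2 .
$$

By the min–max principle, at most $K$ eigenvalues lie below $1$.

Next, $\mathcal Gu^b=\theta u^b$ holds on paths by (5), and at hubs because $\sum_\omega\omega=0$. At $x_i$, equation (3) gives

$$
\mathcal Gu^b(x_i)=\gamma b_i+\frac{2\Lambda r}{DM}\sum_\omega(1+\omega_i)\Big(b_i-\frac{\psi_1\,\omega^\top b}D\Big)=\Big[\gamma+q\Big(1-\frac{\psi_1}{D(D-1)}\Big)\Big]b_i=\theta b_i .
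$$

This supplies $\dim H=K-3$ independent eigenfunctions.

Finally, let $u$ equal $a_1$ on $\mathcal X_1$, $a_2$ on $\mathcal X_2$, and $a_3$ on all rare vertices. Once $r^{2n}\ge DM$, its Rayleigh quotient is at most

$$
\frac{N\Lambda r\,[(a_1-a_3)^2+(a_2-a_3)^2]}{DM\,(a_1^2+a_2^2+a_3^2)}\le2q\le z(1-\varepsilon).
$$

So three eigenvalues are at most $z(1-\varepsilon)$, which is below $\theta$ because $1-\varepsilon>\kappa$. This accounts for all $K$ eigenvalues below $1$. ∎

Consequently $\lambda_K=\tau\theta$, $\lambda_{K+1}\ge\tau$ and $\eta\lesssim r^{-2n}$. This verifies Assumption 3.1 and the conductance claim.

### B.3 Proof of Theorem 4.1

Given a small $\eta_0$, choose $n$ such that $\eta\le\eta_0$ and $r^{-2n}\asymp\eta_0$. Let $R(f)\le R_*+\Delta$. By Lemmas D.1 and D.2, some minimizer $\bar f$ satisfies $\mathbb E\|f-\bar f\|^2\lesssim\Delta$. A vertex $x=(y,\omega,t)$ has $P(x)\asymp r^{2t-2n}$, so

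$$
\|f(x)-\bar f(x)\|\lesssim\sqrt\Delta\;r^{n-t}. \tag{6}
$$

Using (1), split $\bar f=f^0+f^1$, where $f^0$ comes from $\phi_1,\phi_2,\phi_3$ and $f^1$ from the $\theta$-eigenspace.

**The first three eigenfunctions.** A function of unit norm is $O(r^n)$ at the rare vertices and $O(1)$ at the hubs. Each of $\phi_1,\phi_2,\phi_3$ satisfies (5) with some $\kappa'\in[1-\varepsilon,1]$. Hence

$$
\|f^0(y,\omega,t)\|\lesssim r^{\,n-(2-\varepsilon)t}+r^{\varepsilon n}. \tag{7}
$$

**The remaining eigenfunctions.** By (3) and (4), $\|u^b\|=\nu\|b\|$, where

$$
\nu^2=\frac1Z\Big(M+\frac{2N}{D^2(D-1)}\sum_{t=1}^{n-1}r^{2t}\psi_t^2\Big)\asymp r^{-2n}.
$$

Thus there is a linear isometry $J:H\to\mathbb R^K$, depending on $\bar f$, such that

$$
f^1(y,\omega,t)=A_t\,J\omega,\qquad A_t=\frac{\sqrt{1-\tau\theta}\;\psi_t}{D\nu}\asymp r^{\,n-(1+\kappa)t}. \tag{8}
$$

**A depth where $f^1$ dominates.** Let $t$ be the largest integer with $(1+\sigma)t\le n$ and $\Delta r^{2\sigma t}\le1$. Combining (6)–(8), for all $y$ and $\omega$,

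$$
\big\|A_t^{-1}f(y,\omega,t)-J\omega\big\|\lesssim r^{-(1-\kappa-\varepsilon)t}+r^{(1+\kappa)t-(1-\varepsilon)n}+\sqrt\Delta\,r^{\kappa t}\le3r^{-2\varepsilon t}.
$$

The last step uses $\sigma-\kappa=4\varepsilon$ and $\sigma<1$. If $\eta_0$ and $\Delta$ are below a sufficiently small constant, then $t$ is large enough that

$$
\big\|A_t^{-1}f(y,\omega,t)-J\omega\big\|<1/40. \tag{9}
$$

**A direction away from all decision boundaries.** The projector $JJ^*$ has trace $K-3$. Some diagonal entry, say the $i$-th, is therefore at least $1-3/K\ge4/7$. The unit vector $v=JJ^*e_i/\|JJ^*e_i\|$ has $v_i\ge\sqrt{4/7}$, and so $|v_j|\le\sqrt{3/7}$ for $j\ne i$.

Choose $\omega\in\Omega$ with $\|J\omega-v\|\le1/40$. Since $\sqrt{4/7}-\sqrt{3/7}>1/10$, inequality (9) gives

$$
f(y,\omega,t)_i>|f(y,\omega,t)_j|\qquad\text{for all }j\ne i\text{ and both }y\in\{1,2\}.
$$

The vertices $(1,\omega,t)$ and $(2,\omega,t)$ thus lie in the same cluster but in different classes. Any labeling of the clusters errs on one of them, so

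$$
\mu(f)\ge\frac{r^{2t}}Z\asymp r^{-2n}\min\big\{r^{2n/(1+\sigma)},\Delta^{-1/\sigma}\big\}\asymp\min\big\{\eta_0^{\sigma/(1+\sigma)},\ \eta_0\Delta^{-1/\sigma}\big\}. \qquad∎
$$

## Appendix C: Proofs for Section 5

Auxiliary symbols from Appendix B are reused here. Set $\varepsilon=(1-\sigma^2-\theta)/4>0$, and recall $\mathcal L=L/\lambda_{K+1}$. Constants $C\ge1$ depend only on $\theta,\sigma$ and may change from line to line.

### C.1 Weighted Bounds for the Spectral Projector

Let $g_1,g_2>0$ satisfy $(\mathcal L+\varepsilon)g_i\ge0$ pointwise. Define

$$
h=\tfrac12\log(g_1/g_2),\qquad A=e^{\sigma h}\,\mathcal L\,e^{-\sigma h}.
$$

The first lemma is a form of the two-supersolution Hardy inequality credited in Section 2.

**Lemma C.1.** *For every complex-valued $v$,*

$$
\operatorname{Re}\langle Av,v\rangle\ge(1-\sigma^2)\langle\mathcal Lv,v\rangle-\varepsilon\|v\|^2 .
$$

*Proof.* Write $c_{xx'}=w_{xx'}/\lambda_{K+1}$, $c_x=\sum_{x'}c_{xx'}$, $d_{xx'}=h(x)-h(x')$ and $a=|v|$. By the AM–GM inequality,

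$$
e^{d_{xx'}}a(x)a(x')\le\frac{a(x)^2}2\,\frac{g_2(x')}{g_2(x)}+\frac{a(x')^2}2\,\frac{g_1(x)}{g_1(x')}.
$$

The hypothesis says that $\sum_{x'}c_{xx'}g_i(x')\le(c_x+\varepsilon P(x))g_i(x)$. Summing the display against the symmetric weights $c_{xx'}$ gives

$$
\sum_{x,x'}c_{xx'}(\cosh d_{xx'}-1)\,a(x)a(x')\le\langle\mathcal La,a\rangle+\varepsilon\|a\|^2\le\langle\mathcal Lv,v\rangle+\varepsilon\|v\|^2 .
$$

On the other hand,

$$
\langle\mathcal Lv,v\rangle-\operatorname{Re}\langle Av,v\rangle=\sum_{x,x'}c_{xx'}\big(\cosh(\sigma d_{xx'})-1\big)\operatorname{Re}\big(v(x')\overline{v(x)}\big).
$$

The claim follows from $0\le\cosh(\sigma d)-1\le\sigma^2(\cosh d-1)$. ∎

The operator $A$ has the same eigenvalues as $\mathcal L$. It need not be normal, however, so distance from the spectrum does not by itself control its resolvent. A determinant argument supplies this control.

**Lemma C.2.** $\ \|e^{\sigma h}\,T\Pi\,e^{-\sigma h}\|\le C^K$.

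*Proof.* Let $B=A+\Pi$. Lemma C.1 and $\mathcal L\succeq I-\Pi$ give $\operatorname{Re}\langle Bv,v\rangle\ge(\theta+3\varepsilon)\|v\|^2$. Put $b=\theta+2\varepsilon<1$. On the half-plane $\mathbb H=\{\operatorname{Re}\zeta\le b\}$, the resolvent $R_\zeta=(B-\zeta)^{-1}$ therefore exists, and

$$
\|R_\zeta\|\le(\theta+3\varepsilon-\operatorname{Re}\zeta)^{-1}\le1/\varepsilon .
$$

View $S_\zeta=\Pi R_\zeta\Pi$ as an operator on the $K$-dimensional range of $\Pi$, and set

$$
d(\zeta)=\det(I-S_\zeta)=\frac{\det(A-\zeta)}{\det(B-\zeta)}.
$$

This rational function has three properties:

1. On $\mathbb H$, we have $|d|\le(2/\varepsilon)^K$.
2. We have $|d(-2)|\ge2^{-K}$, because $\|S_{-2}\|\le1/2$.
3. Its zeros in $\mathbb H$, with multiplicity, are $z_i=\lambda_i/\lambda_{K+1}\in[0,\theta]$ for $i\le K$.

Factor it as

$$
d(\zeta)=d_0(\zeta)\prod_{i=1}^K\frac{\zeta-z_i}{2b-z_i-\zeta}.
$$

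Each fraction has modulus at most one on $\mathbb H$, and modulus one on $\partial\mathbb H$ and at infinity. So $d_0$ has no zeros in $\mathbb H$, and $|d_0|\le(2/\varepsilon)^K$ there by the maximum principle. The function $K\log(2/\varepsilon)-\log|d_0|$ is therefore nonnegative and harmonic, and its value at $-2$ is at most $K\log(4/\varepsilon)$.

Let $\Gamma$ be the positively oriented curve at distance $\varepsilon$ from $[0,\theta]$. It is a compact subset of the interior of $\mathbb H$, and both sets depend only on $\theta,\sigma$. By Harnack's inequality, our harmonic function is at most $CK$ on $\Gamma$. Each fraction above has modulus at least $\varepsilon/3$ on $\Gamma$, so $|d|\ge C^{-K}$ there. Consequently, on $\Gamma$,

$$
\|(I-S_\zeta)^{-1}\|\le\frac{\|I-S_\zeta\|^{K-1}}{|d(\zeta)|}\le C^K .
$$

The Woodbury identity

$$
(A-\zeta)^{-1}=R_\zeta+R_\zeta\Pi(I-S_\zeta)^{-1}\Pi R_\zeta
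$$

now gives $\|(A-\zeta)^{-1}\|\le C^K$ on $\Gamma$. Since $\Gamma$ encloses exactly the first $K$ eigenvalues,

$$
e^{\sigma h}\,T\Pi\,e^{-\sigma h}=\frac1{2\pi i}\oint_\Gamma(1-\lambda_{K+1}\zeta)(\zeta-A)^{-1}\,d\zeta ,
$$

and the bound follows. ∎

### C.2 Proof of Theorem 5.1

Let $\chi_k=\varepsilon(\mathcal L+\varepsilon)^{-1}1_k$. The operator $\varepsilon(\mathcal L+\varepsilon)^{-1}$ is a convex combination of powers of $T$. Thus $0\le\chi_k\le1$ and $\mathbb E\chi_k=\mathbb E1_k$, which gives

$$
\mathbb E|\chi_k-1_k|=2\langle1_k,1_k-\chi_k\rangle=2\langle1_k,\mathcal L(\mathcal L+\varepsilon)^{-1}1_k\rangle\le\frac2\varepsilon\langle1_k,\mathcal L1_k\rangle .
$$

Let $G=\{x:|\chi_k(x)-1_k(x)|\le\rho\text{ for all }k\}$. By Markov's inequality, $P(\mathcal X\setminus G)\le2\eta/(\varepsilon\rho)$.

Fix $k$, and take $g_1=\chi_k+\rho$ and $g_2=1-\chi_k+\rho$. Both are positive and satisfy $(\mathcal L+\varepsilon)g_i\ge0$. Write $G_j=G\cap\mathcal X_j$. We have $e^{-2h}\le2\rho$ on $G_k$, and $e^{2h}\le2\rho$ on $G_j$ for $j\ne k$. By Lemma C.2,

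$$
\|1_{G_k}T\Pi1_{G_j}\|\le\|1_{G_k}e^{-\sigma h}\|_\infty\,\|e^{\sigma h}T\Pi e^{-\sigma h}\|\,\|e^{\sigma h}1_{G_j}\|_\infty\le C^K(2\rho)^\sigma. \qquad∎
$$

### C.3 Proof of Theorem 5.2

Take a minimizer $f$ and the sets $G_k=G\cap\mathcal X_k$ from Theorem 5.1. Let $\xi=C^K\rho^\sigma$ be the bound in that theorem, and put

$$
\delta=\frac1{10K},\qquad\tau=\frac{K\xi}\delta,\qquad\Xi=\frac{K^2\tau}{\delta^2}.
$$

Then $36\,\Xi=C_1\rho^\sigma$, where $1\le C_1\le C^K$ after enlarging $C$. Assume for now that $C_1\rho^\sigma\le1$. In particular, $\rho\le1$ and $2\tau\le\delta^2$.

**One subspace per class.** Let $M_k=F^*1_{G_k}F$. Let $E_k\subseteq\mathbb R^K$ be spanned by the eigenvectors of $M_k$ with eigenvalue at least $\tau$, and collect these orthonormal eigenvectors in a matrix $Z_k$. By the polar decomposition of $1_{G_k}F$, for $j\ne k$,

$$
\|Z_j^\top Z_k\|\le\tau^{-1}\|M_j^{1/2}M_k^{1/2}\|=\tau^{-1}\|1_{G_j}FF^*1_{G_k}\|\le\delta/K .
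$$

Hence $Z=[Z_1,\dots,Z_K]$ satisfies $\|Z^\top Z-I\|\le\delta$. The matrix $\widetilde Z=Z(Z^\top Z)^{-1/2}$ has orthonormal columns, and $\|\widetilde Z-Z\|\le\delta$. Its blocks span mutually orthogonal subspaces $\widetilde E_k$. A unit vector within distance $\delta$ of $E_k$ is within distance $2\delta$ of $\widetilde E_k$.

**Discarded points.** Let $u_k=F^*1_{G_k}=\mathbb E[f\,1_{G_k}]\in\mathbb R^K$, and let $b_k=\langle1_{G_k},(I-T\Pi)1_{G_k}\rangle$. Then $\|u_k\|^2=P(G_k)-b_k$. By (2),

$$
b_k\le2\langle1_k,\mathcal L1_k\rangle+2P(\mathcal X_k\setminus G).
$$

Discard all of $\mathcal X\setminus G$. If $P(G_k)\le2b_k$, discard all of $G_k$ as well. Otherwise call class $k$ *active*, and discard those $x\in G_k$ with $f(x)^\top u_k\le0$. Since $f(x)^\top u_k=T\Pi1_{G_k}(x)$, these last points have probability at most $\|(I-T\Pi)1_{G_k}\|^2\le b_k$. Altogether,

$$
P(\text{discarded})\le5P(\mathcal X\setminus G)+4\eta\le C\eta/\rho. \tag{10}
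$$

For active $k$ and any unit vector $v\perp E_k$, the Cauchy–Schwarz inequality gives

$$
(u_k^\top v)^2\le\tau P(G_k)\le2\tau\|u_k\|^2.
$$

Thus $\hat u_k=u_k/\|u_k\|$ lies within $\delta$ of $E_k$.

**Stray points.** Call a non-discarded $x\in G_k$ *stray* if $\operatorname{dist}(f(x),E_k)>\delta\|f(x)\|$, and *regular* otherwise. By the definition of $E_k$, we have $\mathbb E[\operatorname{dist}(f,E_k)^21_{G_k}]\le K\tau$. Since $\|f(x)\|\ge1$,

$$
P(\text{stray})\le\mathbb E\big[\|f\|^21_{\text{stray}}\big]\le\Xi. \tag{11}
$$

**The rotation.** For active $k$, let $u_k'$ be the projection of $\hat u_k$ onto $\widetilde E_k$, so that $\|u_k'\|\ge4/5$. Choose an orthonormal basis $(q_i)_{i\in I_k}$ of $\widetilde E_k$ with

$$
\sum_{i\in I_k}q_i=\sqrt{|I_k|}\;u_k'/\|u_k'\| .
$$

Take the index sets $I_k$ disjoint, and complete these vectors to an orthonormal basis $q_1,\dots,q_K$ of $\mathbb R^K$. The student $\tilde f(x)=(q_i^\top f(x))_{i\le K}$ is again a minimizer.

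Let $x\in G_k$ be regular. Put $v=f(x)/\|f(x)\|$, and let $v'$ be its projection onto $\widetilde E_k$. Both $v$ and $\hat u_k$ lie within $2\delta$ of $\widetilde E_k$, and $v^\top\hat u_k>0$. Hence $v'^\top u_k'\ge-4\delta^2$, and

$$
\sum_{i\in I_k}q_i^\top v\ge-5\sqrt K\delta^2\ge-\frac1{20},\qquad\sum_{i\in I_k}|q_i^\top v|\ge\|v'\|\ge\frac45 .
$$

The positive parts of these coordinates sum to at least $3/8$, so one of them is at least $3/(8K)$. Every coordinate outside $I_k$ has magnitude at most $2\delta=1/(5K)$. Therefore $y_{\tilde f}(x)\in I_k$.

Give every cluster in $I_k$ the label $k$. All regular points are then labeled correctly.

**Exact minimizers.** By (10) and (11),

$$
\mu_*(0)\le C\eta/\rho+C_1\rho^\sigma .
$$

This inequality is trivial when $C_1\rho^\sigma>1$, so it holds for all $\rho>0$. Taking $\rho=\eta^{1/(1+\sigma)}$, or $\rho\to0$ if $\eta=0$, gives $\mu_*(\Delta)\le\mu_*(0)\le C^K\eta^{\sigma/(1+\sigma)}$.

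**Approximate minimizers.** Let $\Delta\in(0,1]$, and take $\rho=(\Delta/C_1)^{1/\sigma}$. At each stray point of class $k$, replace $\tilde f(x)$ by a coordinate vector $e_i$ with $i\in I_k$. Call the resulting student $\hat f$. Now only discarded points can be mislabeled, so (10) gives $\mu(\hat f)\le C^K\eta\Delta^{-1/\sigma}$.

Each replacement moves the logits by at most $2\|f(x)\|$. By (11), $\|\hat F-\tilde F\|_F^2\le4\Xi\le1$. Lemma D.2 and $\|\tilde F\|\le1$ then yield

$$
R(\hat f)-R_*\le\|\hat F\hat F^*-\tilde F\tilde F^*\|_F^2\le9\|\hat F-\tilde F\|_F^2\le36\,\Xi=\Delta. \qquad∎
$$

## Appendix D: Technical Lemmas

**Lemma D.1 (Tu et al., 2016, Lemma 5.4).** *Let $U,V\in\mathbb R^{n\times K}$, where $V$ has $K$-th singular value $s_{\min}>0$. Then*

$$
\min_{Q^\top Q=I}\|U-VQ\|_F^2\le\frac{\|UU^\top-VV^\top\|_F^2}{2(\sqrt2-1)\,s_{\min}^2}.
$$

In Appendix B we apply this with $V$ an RKD minimizer, for which $s_{\min}^2=1-\lambda_K\ge1/2$.

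**Lemma D.2 (Growth of the RKD loss).** *Under Assumption 3.1, every student satisfies*

$$
(\lambda_{K+1}-\lambda_K)\,\|FF^*-T\Pi\|_F^2\le R(f)-R_*\le\|FF^*-T\Pi\|_F^2 .
$$

*Proof.* Let $X=FF^*$ and $\Pi^\perp=I-\Pi$. Expanding the square gives

$$
R(f)-R_*=\|X-T\Pi\|_F^2-2\operatorname{tr}(T\Pi^\perp X).
$$

Since $0\le\operatorname{tr}(T\Pi^\perp X)\le(1-\lambda_{K+1})\operatorname{tr}(\Pi^\perp X)$, the upper bound follows.

For the lower bound, note that $T\Pi$ is also a best rank-$K$ approximation of $T\Pi+(1-\lambda_K)\Pi^\perp$. The same expansion for that operator gives

$$
2(1-\lambda_K)\operatorname{tr}(\Pi^\perp X)\le\|X-T\Pi\|_F^2.
$$

Hence $R(f)-R_*\ge\frac{\lambda_{K+1}-\lambda_K}{1-\lambda_K}\|X-T\Pi\|_F^2$, which implies the claim. ∎
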